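# Formulation Isomorphism by Sorting: A Short Proof that WL Decides Equivalence of Symmetric Decomposable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified evaluation of optimization models written by large language models (LLMs) needs a reliable test of whether two formulations differ only in the order of their variables and constraints. Wang et al. (2026) showed that the Weisfeiler–Lehman (WL) test, run to convergence without hash collisions, decides this question when both instances are symmetric decomposable (SD). We give a short, self-contained proof of their theorem. After the rows and columns are sorted by color, with ties broken by SD group, every color block of the constraint matrix is a single row, a single column, or a diagonal matrix. Such a block is determined by its row and column sums, and the WL colors record those sums. The proof uses no auxiliary lemma and allows arbitrary real coefficients.

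## 1. Introduction

LLMs are increasingly used to turn verbal descriptions of decision problems into linear and mixed-integer linear programs (LPs and MILPs). A correct answer may list its variables and constraints in any order, so an evaluator must compare it with the reference up to permutations. This is a graph isomorphism problem. The WL test (Weisfeiler & Leman, 1968) gives a fast necessary condition for isomorphism, but the condition is not sufficient in general.

The ORGEval framework of Wang et al. (2026) rests on a class of instances for which it is sufficient. Their main result, Theorem 3.3, states that two SD instances are isomorphic exactly when their WL color multisets agree. Their proof restates SD in terms of stable partitions and first treats instances whose colors are all distinct. For the general case, it arranges the constraint matrix by SD groups and composes permutations in four stages.

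In this work, we cut the matrix by *colors* instead of by groups. The resulting blocks are so simple that their entries can be read directly from the WL update rule. The matching between the two instances is the one Wang et al. use, and what we simplify is the proof that it is an isomorphism. Appendix A compares the arguments and credits the earlier ideas involved.

We make two contributions.

- We prove the theorem of Wang et al., under the same hypotheses, directly from the definitions (Section 3.2 and Appendix B.1).
- The proof gives an explicit formula that recovers an SD instance, up to reordering, from its converged color multiset (Section 3.3).

## 2. Background and Problem Formulation

### 2.1. Background

An LP/MILP instance $\mathcal P=(A,b,\circ,c,\tau)$ is the problem

$$
\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad Ax\circ b,\qquad x_j\in\mathbb Z\ \text{ whenever }\tau_j=1. \tag{1}
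$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, $\circ\in\{=,<,>,\le,\ge\}^m$ and $\tau\in\{0,1\}^n$. We call constraints *rows* and variables *columns*.

### 2.2. Problem Formulation

**Definition 2.1 (Formulation Isomorphism).** We write $\mathcal P_1\sim\mathcal P_2$ if reordering the rows and columns of $\mathcal P_1$ produces $\mathcal P_2$. That is, for some permutation matrices $Q$ and $R$,

$$
A_2=QA_1R^\top,\quad b_2=Qb_1,\quad \circ_2=Q\circ_1,\quad c_2=Rc_1,\quad \tau_2=R\tau_1 .
$$

The evaluation task is to decide whether $\mathcal P_1\sim\mathcal P_2$.

## 3. Methodology

This section recalls the setting of Wang et al., states their theorem, and describes the sorting on which our proof is based.

### 3.1. Graph Representation and WL Coloring

**Definition 3.1 (Graph of an Instance).** The nodes of the graph $\mathcal G$ of $\mathcal P$ are the rows $v_1,\dots,v_m$ and the columns $w_1,\dots,w_n$. They carry the features

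$$
h(v_i)=(\text{row},b_i,\circ_i),\qquad h(w_j)=(\text{column},c_j,\tau_j).
$$

The weights are $a(v_i,w_j)=a(w_j,v_i)=A_{ij}$, and $a=0$ between nodes on the same side. An edge is a pair of nonzero weight.

**Coloring.** The WL test computes

$$
\chi_0(u)=h(u),\qquad
\chi_t(u)=\Big(\chi_{t-1}(u),\ \sum_v a(u,v)\,[\chi_{t-1}(v)]\Big), \tag{2}
$$

where the symbols $[\gamma]$, one for each color $\gamma$, are linearly independent. This is Algorithm 2 of Wang et al. under their assumption that neither the hashes nor their weighted sums collide. Under that assumption, hashing only renames the colors in (2).

**Stopping.** As in their Appendix C.7, the test runs to convergence: its last round $L\ge1$ splits no color class. One may stop at the first such round, or use a common limit such as $L=m+n$. This limit suffices because fewer than $m+n$ rounds can increase the number of classes, and once a round splits nothing, later rounds sum over the same classes.

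The *color* of a node $u$ means $\chi_L(u)$. The *coloring distribution* is the multiset of these colors.

### 3.2. Sufficient Condition for Isomorphism Testing

**Definition 3.2 (Symmetric Decomposable Instance; Wang et al., 2026).** An instance is SD if the nodes whose color occurs more than once can be partitioned into equally large groups $S_1,\dots,S_k$, with $k\ge0$, such that:

1. no color occurs twice in a group;
2. every group has the same set of colors;
3. no edge joins two different groups.

**Theorem 3.3 (Wang et al., 2026).** *Let $\mathcal P_1$ and $\mathcal P_2$ be SD. Their graphs have the same WL coloring distribution if and only if $\mathcal P_1\sim\mathcal P_2$.*

The complete proof is in Appendix B.1. The decision rule of ORGEval follows at once (Appendix B.2).

**Corollary 3.4.** *Let $\mathcal P_1$ be SD and let $\mathcal P_2$ be arbitrary. Then $\mathcal P_1\sim\mathcal P_2$ if and only if $\mathcal P_2$ is SD and the two coloring distributions agree.*

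### 3.3. Model Equivalence Based on Sorting

Fix any total order on colors, the same for all instances under comparison. To *sort* an SD instance, list its rows by color, breaking ties by group number, and do the same for its columns.

For a row color $\alpha$ and a column color $\beta$, the *color block* $A[\alpha,\beta]$ is the submatrix of the sorted matrix formed by the rows of color $\alpha$ and the columns of color $\beta$.

By (2), each color is a pair. Write $\beta^-$ for the first component of $\beta$, and let $d(\alpha,\beta)$ be the coefficient of $[\beta^-]$ in the second component of $\alpha$. This number depends only on the two colors, and not on the instance in which they occur.

If $\alpha$ occurs $p$ times and $\beta$ occurs $q$ times, the proof shows that

$$
A[\alpha,\beta]=
\begin{cases}
d(\alpha,\beta)\,\mathbf 1_p & \text{if } q=1,\\
d(\beta,\alpha)\,\mathbf 1_q^\top & \text{if } p=1,\\
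d(\alpha,\beta)\,I_p & \text{otherwise, in which case } p=q,
\end{cases} \tag{3}
$$

where $\mathbf 1_p$ is the all-ones column of length $p$. Example C.1 shows these blocks for bin packing.

*Remark.* The theorem fails if only one of the two instances is SD (Example C.2). It also fails if the last, non-splitting round is omitted (Example C.3).

## 4. Conclusion

Converged WL colors record the row and column sums of every color block. Symmetric decomposability makes each sorted block a row, a column, or a diagonal matrix, so those sums determine it. Two SD instances with the same coloring distribution therefore become identical when sorted.

## A. Related Work

**Modeling Equivalence Evaluation** The SD condition, Theorem 3.3 and Corollary 3.4 are due to Wang et al. (2026). So is the idea of matching nodes by color and group. Theirs is the only earlier proof of the theorem that we know. The table lists its components and what takes their place here.

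| Component in Wang et al. | In Appendix B.1 |
|---|---|
| Passage between formulation and graph isomorphism (Lemma C.3) | Not needed, since the instances are compared directly |
| Stable partitions, an imported convergence lemma, and restated definitions (C.4–C.7) | The block sums are read from the last application of (2) |
| Separate argument when all colors are distinct (Lemma C.8) | No separate argument, since the blocks are then $1\times1$ |
| Bordered block-diagonal form and four stages of permutations (Lemma C.9) | One sort |

Their argument ends once the permutations are built, and leaves the equality of corresponding coefficients implicit. Our proof includes that verification.

**Color Refinement for Optimization Problems** The bipartite encoding comes from Gasse et al. (2019). Grohe et al. (2013) developed color refinement for real matrices in terms of the row and column sums of blocks, which is the viewpoint we take. The hashed form of (2) is due to Chen et al. (2022a). Chen et al. (2022b) sort variables by an ordered version of WL for unfoldable MILPs, whose colors are all distinct. Our sort also handles repeated colors by using the SD groups to break ties.

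**Graphs Identified by Color Refinement** Checking an isomorphism on one pair of color classes at a time is a standard technique. The closest use we know is the proof of Theorem 9 of Arvind et al. (2015). Building a graph from its class sizes and class degrees, as (3) does, is known as inversion (Kiefer et al., 2015, Section 3). Both papers characterize the graphs that WL distinguishes from *every* non-isomorphic graph. Theorem 3.3 is not a special case of these characterizations, since an SD instance need not have that property (Example C.2). Our proof invokes no result from any of the works above.

## B. Equivalence Evaluation

### B.1. Proof of Theorem 3.3

Suppose that $\mathcal P_1\sim\mathcal P_2$. The reordering preserves features and weights, so by induction on $t$ in (2) it preserves every $\chi_t$. Hence the coloring distributions agree.

Conversely, suppose that the distributions agree. Sort both instances by color, breaking ties by group number. They now have the same sequence of row colors and the same sequence of column colors. Each color contains the feature of its node, so the vectors $b,\circ,c,\tau$ agree.

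It remains to compare the matrices. Fix a row color $\alpha$ and a column color $\beta$, and let $B_1$ and $B_2$ be the corresponding color blocks. They have the same dimensions.

*The blocks have the same row and column sums.* The last round split no class. So, in either instance, the columns of color $\beta$ are exactly those whose previous color was $\beta^-$, the first component of $\beta$. By (2), every row sum of either block is therefore the coefficient of $[\beta^-]$ in the second component of $\alpha$, namely $d(\alpha,\beta)$. Symmetrically, every column sum is $d(\beta,\alpha)$.

*These sums determine the blocks.* If the blocks have one column, their entries are their row sums. If they have one row, their entries are their column sums. Otherwise, $\alpha$ and $\beta$ are both repeated colors. By conditions 1 and 2 of Definition 3.2, each occurs exactly once in every group, so in either instance the $s$-th row and the $s$-th column of the block lie in $S_s$. By condition 3, both blocks are diagonal, and their diagonal entries are their row sums.

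Thus $B_1=B_2$ for all $\alpha$ and $\beta$, with the value given in (3). The sorted instances are identical, so $\mathcal P_1\sim\mathcal P_2$. ∎

### B.2. Proof of Corollary 3.4

The "if" direction is Theorem 3.3. For the converse, a reordering preserves colors and edges. It therefore preserves the coloring distribution and carries the groups of $\mathcal P_1$ to groups satisfying Definition 3.2 for $\mathcal P_2$. ∎

## C. Examples

These examples are not used in the proof.

### C.1. Example of a sorted instance

**Example C.1 (Bin Packing).** Following Example D.7 of Wang et al., pack two items of sizes $s_1\ne s_2$ into $k\ge2$ bins of capacity $C$. We minimize $\sum_j y_j$ subject to $s_1x_{1j}+s_2x_{2j}-Cy_j\le0$ for each bin and $\sum_jx_{ij}=1$ for each item. All variables are integer, and we omit their bounds for brevity.

The two assignment rows have unique colors, and each bin contributes one group. For a suitable order on colors, the sorted matrix is

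$$
\begin{pmatrix}
s_1I_k & s_2I_k & -CI_k\\
\mathbf 1_k^\top & 0 & 0\\
0 & \mathbf 1_k^\top & 0
\end{pmatrix}.
$$

### C.2. Examples for the hypotheses

**Example C.2 (Both Instances Must Be SD).** We add features to a pair of graphs used by Chen et al. (2022a). Take equality constraints, continuous variables, $b=c=(1,1,2,2)^\top$, and

$$
A_1=\begin{pmatrix}I_2&I_2\\ I_2&I_2\end{pmatrix},\qquad
A_2=\begin{pmatrix}I_2&I_2\\ I_2&X\end{pmatrix},\qquad
X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Every $2\times2$ block shown has all row and column sums equal to $1$. So the first round splits no class, and the distributions agree. The first graph consists of two 4-cycles, which serve as its SD groups. The second is a single 8-cycle, so the instances are not isomorphic.

**Example C.3 (The Last Round Is Needed).** Give all rows one common feature and all columns another, and take

$$
A_1=\begin{pmatrix}1&2\\3&4\end{pmatrix},\qquad
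A_2=\begin{pmatrix}2&1\\2&5\end{pmatrix}.
$$

Both matrices have row sums $3,7$ and column sums $4,6$. After one round, the colors within each instance are all distinct and the two multisets agree. Yet the instances are not isomorphic, since only $A_2$ has an entry $5$. The second round splits no class, but it records the individual entries and so tells the instances apart.
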